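# Cuts Determine the Error Tails of the Multi-Agent Subgradient Method under I.I.D. Undirected Topologies and Local Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the consensus-based multi-agent subgradient method with constant stepsize $\alpha$ over i.i.d. undirected random graphs with symmetric weights and connected union. The local costs are convex and $\varphi$-Lipschitz, and their sum grows at least quadratically near its minimizers. Matei and Baras bounded the mean-square distance from an agent's estimate to the optimal set. We bound every moment and every quantile of the largest such distance. For any $\kappa'$ below the minimum-cut rate $\kappa$ of the random graph, for small $\alpha$ and after a transient, the distance is at most $O(\sqrt\alpha)+\alpha\varphi\log(1/\delta)/\kappa'$ with probability $1-\delta$, for every $\delta$. The constant $\kappa$ is optimal. When the minimizer is unique, we find the exact tail exponent of each problem instance in two regimes: large thresholds at a fixed stepsize, and thresholds $\rho$ with $\sqrt\alpha\ll\rho\ll1$. In this case we also find the exact almost sure size of the largest excursions on the scale $\log k$.

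## I. INTRODUCTION

In the multi-agent subgradient method (MASM) of Nedić and Ozdaglar [1], each agent averages its estimate with those of its neighbors and takes a subgradient step on its own cost. In wireless networks the neighborhoods are random, a case studied in [2] and by Matei and Baras [3], [4]. Corollary 4.2 of [3] states that, under bounded subgradients and quadratic growth, the mean-square distance to the optimal set converges R-linearly to a neighborhood of zero. Such a bound says little about the rare, long outages during which a group of agents follows its own costs.

Later analyses usually describe the network by a spectral gap $g$ or a similar mean-square contraction rate [5]–[7]. For dual averaging over i.i.d. networks, Duchi, Agarwal and Wainwright [5, Theorem 3] give a high-probability bound on the cost of the time-averaged estimate, in which the confidence logarithm is divided by $g$. The recent high-probability results of [8] concern smooth costs with gradient noise.

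The closest work on rare network events concerns linear iterations. Bajović, Xavier, Moura and Sinopoli [9] proved that products of random consensus matrices converge in probability at an exponential rate $\kappa$ given by a minimum cut. Bajović [10] bounded the large deviations rate functions of linear consensus+innovations estimators, with matching bounds in cases such as pendant nodes and regular networks. In the MASM the inputs depend nonlinearly on the state, and an outage can displace the network average, an error that consensus does not repair.

In this note we strengthen Corollary 4.2 of [3] in three ways, for the same iteration and with the growth condition required only near the optimal set.

1. Theorem 4.1 bounds the error of all agents simultaneously, for every time, stepsize and confidence level $1-\delta$. For small stepsizes and large times, the coefficient of $\log(1/\delta)$ is arbitrarily close to $\alpha\varphi/\kappa$, which is optimal. On a ring of $N$ agents whose links fail independently with probability $1/2$, the quantity $1/\kappa$ is constant, whereas $1/g$ is at least of order $N^2$.
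2. Proposition 4.1 gives a lower bound for every graph distribution at a prescribed confidence level, in terms of the network quantity that appears in Theorem 4.1.
3. Theorem 4.2 gives the exact tail exponent of each instance with a unique minimizer, in the two regimes described in the abstract. It is determined by the largest ratio between the speed at which an isolated group of agents drifts and the exponential cost of keeping that group isolated.

The constant $\kappa$ is due to [9], and lower bounds obtained by isolating a group of agents appear in [9], [10]. The passage from a drift inequality to an exponential moment follows Hajek [11]. The new ingredients are the drift inequalities of Lemmas 3.2 and 3.3, which lose nothing in the exponent.

*Notations:* The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $J=\mathbf 1\mathbf 1'/N$. For $\mathbf x=(x_1,\dots,x_N)\in(\mathbb R^n)^N$, the average of the $x_i$ is $\bar x$, and
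$$|\mathbf x|_\nu=\Big(\frac1N\sum_i\|x_i\|^\nu\Big)^{1/\nu},\qquad |\mathbf x|=|\mathbf x|_2,\qquad \langle\mathbf x,\mathbf y\rangle=\frac1N\sum_i x_i'y_i .$$
An $N\times N$ matrix acts by $(A\mathbf x)_i=\sum_j a_{ij}x_j$. Logarithms are natural, $1/0=\infty$, and $1/\infty=0$.

*Paper structure:* Section II describes the models. Section III proves the drift inequalities. Section IV contains the main results and their consequences for protocol design.

## II. PROBLEM FORMULATION

### A. Communication model

There are $N\ge2$ agents. The undirected graphs $G(k)$ are i.i.d. and take the values $G_1,\dots,G_M$ with probabilities $p_1,\dots,p_M>0$. Each graph carries a symmetric stochastic matrix with positive diagonal, whose off-diagonal entries are positive exactly on the links. We write $A(k)$ for the matrix at time $k$, $A$ for a generic copy, and $a>0$ for the smallest possible diagonal entry.

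**Assumption 2.1:** The union of $G_1,\dots,G_M$ is connected.

A *cut* is a nonempty proper subset $S$ of the agents. It is *isolated* if no link joins it to its complement. Define
$$\kappa(S)=-\log\Pr(S\text{ is isolated in }G(k)),\qquad \kappa=\min_S\kappa(S)\in(0,\infty].$$
Let $g=1-\lambda_2(E[A^2])$ be the mean-square spectral gap, where $\lambda_2$ is the second largest eigenvalue. Let $\mathcal U$ be the set of unit vectors of $\mathbb R^N$ orthogonal to $\mathbf 1$, and put
$$\psi(t)=\min_{u\in\mathcal U}\Big\{-\log E\,e^{-t(1-\|Au\|^2)}\Big\},\qquad H(t)=\frac t{\psi(t)}. \tag{1}$$

### B. Optimization model

Agent $i$ knows a convex function $f_i:\mathbb R^n\to\mathbb R$. The cost is $f=\sum_i f_i$, with optimal value $f^*$ and optimal set $X^*$. From arbitrary deterministic initial estimates, the agents iterate
$$x_i(k+1)=\sum_j a_{ij}(k)x_j(k)-\alpha d_i(k),\qquad d_i(k)\in\partial f_i(x_i(k)). \tag{2}$$
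The choice of $d_i(k)$ may depend on the graphs before time $k$. Our performance metric is
$$D(k)=\max_i\operatorname{dist}(x_i(k),X^*).$$

**Assumption 2.2:** All subgradients of the $f_i$ have norm at most $\varphi>0$, and the stepsize $\alpha>0$ is constant.

**Assumption 2.3:** The set $X^*$ is nonempty, and there are $\mu,\ell>0$ such that
$$f(x)-f^*\ge\mu\operatorname{dist}(x,X^*)^2\quad\text{whenever }\operatorname{dist}(x,X^*)\le\ell. \tag{3}$$

These three assumptions hold throughout. We set
$$\lambda=\min\{1,\alpha\mu/N\},\qquad b=\min\{1,\mu\ell/(N\varphi)\}.$$

**Remark 2.1:** In [3], inequality (3) is imposed on all of $\mathbb R^n$. Together with Assumption 2.2, this gives $\operatorname{dist}(x,X^*)\le N\varphi/\mu$ everywhere. Since $X^*$ is closed and convex, it must then equal $\mathbb R^n$. The local form is therefore needed to cover nonconstant costs.

When $X^*=\{x^*\}$, let $h_i^0(\xi)$ and $h_i^\infty(\xi)$ be the limits of
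$$\frac{f_i(x^*+t\xi)-f_i(x^*)}{t}$$
as $t\downarrow0$ and $t\to\infty$, respectively. Both limits exist by convexity, and both are positively homogeneous and $\varphi$-Lipschitz in $\xi$. For $\bullet\in\{0,\infty\}$ define
$$v_\bullet(S)=\max_{\|\xi\|\le1}\Big\{-\frac1{|S|}\sum_{i\in S}h_i^\bullet(\xi)\Big\},\qquad \Lambda_\bullet=\max_S\frac{v_\bullet(S)}{\kappa(S)}. \tag{4}$$
Then $0\le\Lambda_\infty\le\Lambda_0\le\varphi/\kappa$. If the $f_i$ are differentiable at $x^*$, then $v_0(S)$ is the norm of the average of $\nabla f_i(x^*)$ over $S$.

## III. PRELIMINARY RESULTS

We first describe the function $\psi$. We then control one step of the iteration and derive exponential moments of the error.

**Proposition 3.1:**

(i) For $1<\nu<\infty$, we have $|A\mathbf x|_\nu\le|\mathbf x|_\nu$. Equality holds if and only if $x_i=x_j$ on every link, and if and only if $A\mathbf x=\mathbf x$.

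(ii) The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$, $\psi(t)\le t$, $\psi(1)\ge g/2>0$, and $\lim_{t\to\infty}\psi(t)=\kappa$.

(iii) If $\mathbf z\ne0$ has zero average, then $E\exp\{-t(1-|A\mathbf z|^2/|\mathbf z|^2)\}\le e^{-\psi(t)}$.

*Proof:* (i) By strict convexity, $\|\sum_j a_{ij}x_j\|^\nu\le\sum_j a_{ij}\|x_j\|^\nu$, with equality exactly when all $x_j$ with $a_{ij}>0$ coincide. These include $x_i$. Summing over $i$ proves the claim.

(ii) For fixed $u$, the expression in (1) is concave and nondecreasing in $t$, vanishes at zero, and is at most $t$. These properties pass to the minimum. We have $g=\min_{\mathcal U}E[1-\|Au\|^2]$, which is positive by (i) and Assumption 2.1. The inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives $\psi(1)\ge g/2$.

Taking for $u$ the centered and normalized indicator of $S$ gives $\psi(t)\le\kappa(S)$. Conversely, take $t_j\to\infty$ such that minimizers $u_j$ in (1) converge to some $u\in\mathcal U$. Then
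$$\limsup_j e^{-\psi(t_j)}\le\Pr(\|Au\|=1)\le e^{-\kappa},$$
because $\|Au\|=1$ forces every level set of $u$ to be isolated.

(iii) The quantity $1-|A\mathbf z|^2/|\mathbf z|^2$ is a convex combination, over the coordinates of $\mathbf z$, of terms $1-\|Au\|^2$ with $u\in\mathcal U$. The weights do not depend on $A$, so Jensen's inequality applies. ∎

**Remark 3.1 (Scaled units):** Replacing $x$ by $x/(\alpha\varphi)$ and $f_i$ by $f_i(\alpha\varphi\,\cdot)/(\alpha\varphi^2)$ reduces (2) to the case $\alpha=\varphi=1$. The quantities $h_i^\bullet,v_\bullet,\Lambda_\bullet$ are divided by $\varphi$ and remain independent of $\alpha$. Convexity along the segment from $x$ to its projection on $X^*$ turns (3) into
$$\frac{f(x)-f^*}N\ge\omega(\operatorname{dist}(x,X^*))\quad\text{for all }x,\qquad \omega(y)=\min\{\lambda y^2,by\}. \tag{5}$$
The function $\omega$ is 2-Lipschitz on $[0,\infty)$. We use scaled units in the rest of this section.

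A *state* is a vector $\mathbf x$ together with a choice $\mathbf d$ of subgradients at its components. For a state, put
$$\mathbf z=\mathbf x-\mathbf 1\otimes\bar x,\qquad s=|\mathbf z|,\qquad r=\min_{y\in X^*}|\mathbf x-\mathbf 1\otimes y|=\sqrt{\operatorname{dist}(\bar x,X^*)^2+s^2}.$$
Let $r^+$ be the value of $r$ at $\mathbf x^+=A\mathbf x-\mathbf d$, and let $r(k)$ be its value at $\mathbf x(k)$.

**Lemma 3.1:** We always have $r^+\le r+1$. If $r>0$ and $Q=s^2-|A\mathbf z|^2$, then
$$r^+-r\le1-\frac Q{2r}, \tag{6}$$
$$r^+-r\le\frac{1+10s-2\omega(r)-Q}{2r}. \tag{7}$$

*Proof:* Let $y$ be the projection of $\bar x$ on $X^*$, and let $\mathbf e=\mathbf x-\mathbf 1\otimes y$. Then $|\mathbf e|=r$, $|A\mathbf e|^2=r^2-Q$, and $r^+\le|A\mathbf e-\mathbf d|$. The triangle inequality gives the first claim and (6).

By the subgradient inequality, the Lipschitz property and (5),
$$\langle\mathbf d,\mathbf e\rangle\ge\frac1N\sum_i\big(f_i(x_i)-f_i(y)\big)\ge\omega(\|\bar x-y\|)-s\ge\omega(r)-3s.$$
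Since $|\mathbf e-A\mathbf e|=|\mathbf z-A\mathbf z|\le2s$, we get $\langle\mathbf d,A\mathbf e\rangle\ge\omega(r)-5s$. Hence
$$(r^+)^2\le r^2-Q-2\omega(r)+10s+1.$$
Inequality (7) follows from $r^+-r\le((r^+)^2-r^2)/(2r)$. ∎

The transient is described by a deterministic sequence. For $\varepsilon\in(0,1]$, let $c_1=\min\{\varepsilon/2,b/4\}$ and, in the original units,
$$w(0)=\frac1{\alpha\varphi}\min_{y\in X^*}\max_i\|x_i(0)-y\|,\qquad w(k+1)=w(k)-\min\{c_1,\lambda w(k)\}. \tag{8}$$
After finitely many steps, $w(k+1)=(1-\lambda)w(k)$. Thus $w(k)\to0$ R-linearly, at a rate independent of the graph distribution.

The next lemma reduces the analysis to states with large disagreement.

**Lemma 3.2:** Let $0<\sigma\le\tau$, $\theta>0$, $\varepsilon\in(0,1]$, and
$$R\ge\max\Big\{\sqrt{\frac{26H(\sigma)}\lambda},\ \frac{26H(\sigma)}b,\ \frac{50\,\theta H(\tau)}{\psi(\sigma)}\Big\}. \tag{9}$$
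Suppose that
$$E\,e^{\theta(r^+-r)}\le e^{-\theta\varepsilon}\quad\text{at every state with }\theta s^2>2\tau r. \tag{10}$$
Then, with $c=\min\{c_1,\lambda R/2\}$,
$$E\,e^{\theta(r(k)-w(k)-R-2)}\le 2/c\qquad\text{for all }k\ge0. \tag{11}$$

*Proof:* Consider a state with $r\ge R$ and $t:=\theta s^2/(2r)\le\tau$. By (7) and Proposition 3.1(iii),
$$\log E\,e^{\theta(r^+-r)}\le-\psi(t)+\frac{\theta}{2r}\big(1+10s-2\omega(r)\big).$$
If $t\le\sigma$, concavity gives $\psi(t)\ge t/H(\sigma)$, and we use $10s-s^2/H(\sigma)\le25H(\sigma)$. If $\sigma<t\le\tau$, monotonicity, concavity and (9) give
$$\psi(t)^2\ge\psi(\sigma)\frac t{H(\tau)}\ge\frac{25\theta^2s^2}{r^2},$$
so $\psi(t)$ cancels the term containing $10s$. Since $H\ge1$, in both cases
$$\frac1\theta\log E\,e^{\theta(r^+-r)}\le\frac{13H(\sigma)}r-\min\{\lambda r,b\}\le-\min\Big\{\lambda r-\frac{\lambda R}2,\ \frac b2\Big\}. \tag{12}$$
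The last step uses $13H(\sigma)/R\le\frac12\min\{\lambda R,b\}$, which follows from (9).

Let $U_k=e^{\theta(r(k)-w(k)-R)}$ and $\beta_k=w(k)-w(k+1)$. By construction,
$$\beta_k+c\le\min\{\varepsilon,\ b/2,\ \lambda w(k)+\lambda R/2\}.$$
If $U_k\ge1$, then (10) or (12) shows that the conditional expectation of $U_{k+1}$ given the past is at most $e^{-\theta c}U_k$. If $U_k<1$, then $r^+\le r+1$ and $1+\beta_k\le2-c$ give
$$U_{k+1}\le e^{\theta(2-c)}U_k\le e^{-\theta c}U_k+e^{-\theta c}(e^{2\theta}-1).$$
Since $U_0\le1$, induction yields
$$EU_k\le\frac{e^{2\theta}-1}{e^{\theta c}-1}\le\frac{2e^{2\theta}}c. \qquad ∎$$

We now verify (10) for every $\theta$ below the critical value of a given instance. We also treat the norms $|\cdot|_\nu$, which approximate the maximum over agents.

**Lemma 3.3:** Let $X^*=\{0\}$, let $\Lambda$ be $\Lambda_0$ or $\Lambda_\infty$, and let $\theta>0$ satisfy $\theta\Lambda<1$. Choose $\varepsilon\in(0,1]$ with $\theta\varepsilon<(1-\theta\Lambda)\kappa$.

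(i) Condition (10) holds for some finite $\tau>0$.

(ii) For each $\nu\in[2,\infty)$ and $\eta>0$, there is $K$ such that
$$E\,e^{\theta(|\mathbf x^+|_\nu-|\mathbf x|_\nu)}\le e^{-\theta\varepsilon}\quad\text{whenever }|\mathbf x|_\nu\ge\max\{K,(1+\eta)|\mathbf x|\}.$$

If $\Lambda=\Lambda_0$, then $\tau$ and $K$ can be chosen independently of the original stepsize $\alpha$.

*Proof:* We prove both parts together, taking $\nu=2$ in (i), where $r=|\mathbf x|$. We drop the index $\bullet$.

Suppose the claim fails. Then the inequality is violated along a sequence of states $(\mathbf x^j,\mathbf d^j)$ such that:

- in (i), $s_j^2/r_j\to\infty$;
- in (ii), $|\mathbf x^j|_\nu\to\infty$ and $|\mathbf x^j|_\nu\ge(1+\eta)|\mathbf x^j|$.

When $\Lambda=\Lambda_0$, the original stepsize may depend on $j$. In both parts, $L_j=|\mathbf x^j|_\nu\to\infty$ and $s_j>0$. Along a subsequence,
$$\mathbf x^j/L_j\to\mathbf u,\qquad \mathbf z^j/s_j\to\boldsymbol\zeta,\qquad \mathbf d^j\to\mathbf d .$$
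Here $|\mathbf u|_\nu=1$, the vector $\boldsymbol\zeta$ is nonconstant, and $\mathbf u-\mathbf 1\otimes\bar u$ is a multiple of $\boldsymbol\zeta$. In (ii) this multiple is nonzero, because $|\mathbf u|<|\mathbf u|_\nu$.

We have $(x_i^j)'d_i^j\ge f_i(x_i^j)-f_i(0)$. The right side is at least $h_i^0(x_i^j)$. It is also at least $f_i(L_ju_i)-f_i(0)-\|x_i^j-L_ju_i\|$. Divide by $L_j$, and use the first estimate for $\Lambda_0$ and the second for $\Lambda_\infty$. This gives
$$u_i'd_i\ge h_i(u_i). \tag{13}$$

Fix one of the finitely many values of $A$, and let $\Delta_j=|A\mathbf x^j-\mathbf d^j|_\nu-|\mathbf x^j|_\nu$.

If $A\boldsymbol\zeta\ne\boldsymbol\zeta$, then $\Delta_j\to-\infty$. In (i) this follows from (6) and $|A\boldsymbol\zeta|<1$. In (ii) it follows from $|A\mathbf u|_\nu<1$ and $L_j\to\infty$.

If $A\boldsymbol\zeta=\boldsymbol\zeta$, then $A\mathbf u=\mathbf u$. Let $\Gamma(\mathbf y)$ be the gradient of $|\cdot|_\nu$ at $\mathbf y\ne0$ with respect to $\langle\cdot,\cdot\rangle$. It is continuous and invariant under positive scaling, and $\Gamma(\mathbf u)_i=\|u_i\|^{\nu-2}u_i$. By Proposition 3.1(i) and convexity,
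$$\Delta_j\le|A\mathbf x^j-\mathbf d^j|_\nu-|A\mathbf x^j|_\nu\le-\langle\Gamma(A\mathbf x^j-\mathbf d^j),\mathbf d^j\rangle\longrightarrow-\langle\Gamma(\mathbf u),\mathbf d\rangle .$$
Let $\Pi$ be the partition of the agents into level sets of $\boldsymbol\zeta$. Each $S\in\Pi$ is a cut on which $\mathbf u$ has a constant value $u_S$. By (13), (4) and $|\mathbf u|_{\nu-1}\le1$,
$$\limsup_j\Delta_j\le\sum_{S\in\Pi}\frac{|S|}N\|u_S\|^{\nu-1}v(S)\le\max_{S\in\Pi}v(S).$$

If $\Pr(A\boldsymbol\zeta=\boldsymbol\zeta)=0$, then $Ee^{\theta\Delta_j}\to0$, a contradiction. Otherwise, write this probability as $e^{-\kappa_*}$. The event isolates every $S\in\Pi$, so $\kappa\le\kappa(S)\le\kappa_*$ and $v(S)\le\Lambda\kappa_*$. Therefore
$$\limsup_jE\,e^{\theta\Delta_j}\le e^{-(1-\theta\Lambda)\kappa_*}<e^{-\theta\varepsilon},$$
which is again a contradiction. ∎

## IV. MAIN RESULT – CONVERGENCE ANALYSIS

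We first give a guaranteed region at every confidence level, then a lower bound, and finally the exact exponents. Statements are in the original units. Proofs use scaled units unless indicated.

**Theorem 4.1:** Let Assumptions 2.1–2.3 hold. Choose $0<\sigma\le\tau$ and $\varepsilon\in(0,1]$, define $w(k)$ by (8), and set
$$R=\max\Big\{\sqrt{\frac{26H(\sigma)}\lambda},\ \frac{50\tau}{b\,\psi(\sigma)}\Big\},\qquad c=\min\Big\{\frac\varepsilon2,\frac b4,\frac{\lambda R}2\Big\}.$$
For each $k\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$D(k)\le(1+\varepsilon)\alpha\varphi\Big[w(k)+R+3+2H(\tau)\log\frac N\varepsilon+\frac{1+\varepsilon}{\psi(\tau)}\log\frac4{c\varepsilon\delta}\Big]. \tag{14}$$

*Proof:* Put $\theta=\psi(\tau)/(1+\varepsilon)$. Then $R$ satisfies (9). If $\theta s^2>2\tau r$, inequality (6) and Proposition 3.1(iii) give
$$E\,e^{\theta(r^+-r)}\le e^{\theta-\psi(\tau)}=e^{-\theta\varepsilon}.$$
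Thus Lemma 3.2 applies. Define $Y(0)=0$ and $Y(j)=r(j)-w(j)-R-2$ for $j\ge1$. Then $Ee^{\theta Y(j)}\le2/c$ for all $j$.

Fix $k$. Let $\Phi_j=A(k-1)\cdots A(k-j)$, with $\Phi_0=I$. For $0\le j\le k$,
$$\mathbf x(k)=\Phi_j\mathbf x(k-j)-\sum_{l=0}^{j-1}\Phi_l\,\mathbf d(k-1-l). \tag{15}$$
Let $T$ be the smallest $j<k$ with $\|\Phi_j-J\|_F\le\varepsilon/\sqrt N$, and let $T=k$ if there is none.

If $T<k$, the Cauchy–Schwarz inequality shows that each component of $\Phi_T\mathbf x(k-T)$ is within $\varepsilon r(k-T)$ of $\bar x(k-T)$. Hence $D(k)\le(1+\varepsilon)r(k-T)+T$. If $T=k$, then $D(k)\le w(0)+T$. Since $w(k-T)\le w(k)+c_1T$ and $(1+\varepsilon)c_1\le\varepsilon$, in both cases
$$D(k)\le(1+\varepsilon)\big[w(k)+R+2+Y(k-T)+T\big]. \tag{16}$$

Regard the rows of $I-J$ as a zero-average element of $(\mathbb R^N)^N$, and note that $\Phi_j-J=\Phi_j(I-J)$. Applying Proposition 3.1(iii) to each independent factor, with $(1-y)^\tau\le e^{-\tau y}$, gives
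$$E\|\Phi_j-J\|_F^{2\tau}\le N^\tau e^{-\psi(\tau)j}.$$
By Markov's inequality, $\Pr(T>j)\le e^{-\psi(\tau)(j-j_0)}$, where $j_0=2H(\tau)\log(N/\varepsilon)$. So $T$ is stochastically dominated by $j_0+1$ plus an exponential variable of rate $\psi(\tau)$. It follows that $Ee^{\theta T}\le2e^{\theta(j_0+1)}/\varepsilon$.

The event $\{T=j\}$ depends only on $A(k-j),\dots,A(k-1)$, so it is independent of $Y(k-j)$. Summing over $j$ gives
$$E\,e^{\theta(Y(k-T)+T)}\le\frac4{c\varepsilon}\,e^{\theta(j_0+1)}.$$
Markov's inequality and (16) now give (14). ∎

**Corollary 4.1:** Let Assumptions 2.1–2.3 hold.

(a) There is a universal constant $C$ such that, for all $\alpha>0$, $k\ge0$ and $q\ge1$, with $\varepsilon=1$ in (8),
$$\big(E\,D(k)^q\big)^{1/q}\le2\alpha\varphi\,w(k)+C\Big[\varphi\sqrt{\frac{\alpha N}{\mu g}}+\frac{\alpha\varphi}g\Big(\frac1b+\log N+q\Big)\Big].$$

(b) For each $\kappa'\in(0,\kappa)$ there is $\alpha_0>0$, depending only on $\kappa'$, $\mu$, $b$ and the distribution of $A$, with the following property. For $\alpha\le\alpha_0$ there is $k_0$ such that, for all $k\ge k_0$ and all $\delta\in(0,1)$,
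$$\Pr\Big(D(k)>8\varphi\sqrt{\frac{\alpha N}{\mu g}}+\frac{\alpha\varphi}{\kappa'}\log\frac1\delta\Big)\le\delta. \tag{17}$$

*Proof:* We work in the original units.

(a) When $\sigma=\tau$ and $\varepsilon=1$, the definition of $R$ gives
$$\frac4c=\max\Big\{\frac{16}b,\frac8{\lambda R}\Big\}\le\frac R{H(\tau)}. \tag{18}$$
Take $\tau=1$, so that $H(1)\log(4/c)\le R$. By (14), $D(k)$ is stochastically dominated by
$$2\alpha\varphi\big[w(k)+3R+3+2H(1)(\log N+Z)\big],$$
where $Z$ is a standard exponential variable. Now use $1\le H(1)\le2/g$, $1/\lambda\le1+N/(\alpha\mu)$, and $(EZ^q)^{1/q}\le q$.

(b) By Proposition 3.1(ii), there are $\varepsilon\le0.1$ and $\tau\ge1$ with $\psi(\tau)\ge(1+\varepsilon)^2\kappa'$. Take $\sigma=1$, and choose $k_0$ with $w(k_0)\le1$. For small $\alpha$ we have $R\le\sqrt{52N/(\alpha\mu g)}$. Apart from $R$ and the term in $\log(1/\delta)$, the bracket in (14) is $O(\log(1/\alpha))$. Since $1.1\sqrt{52}<8$, this remainder is absorbed for small $\alpha$. ∎

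The next result shows that the function $H$ is needed at every confidence level.

**Proposition 4.1:** Let Assumption 2.1 hold, and let $\alpha,\varphi,\mu,q>0$. There are costs on $\mathbb R$ satisfying Assumptions 2.2 and 2.3 with $b=1/16$ for which
$$\limsup_{k\to\infty}\Pr\Big(D(k)\ge\frac a{32}\,\alpha\varphi H(q)\Big)\ge\frac{e^{-q}}4 .$$

*Proof:* Let $u$ attain the minimum in (1) at $t=q$. Define a tilted distribution $\tilde P$ of $A$ by the density $\exp\{\psi(q)-q(1-\|Au\|^2)\}$. Its relative entropy with respect to the original distribution is
$$0\le\psi(q)-q\,\tilde E[1-\|Au\|^2]\le\psi(q).$$
In particular, $\tilde E[1-\|Au\|^2]\le1/H(q)$.

The eigenvalues of $A$ are at least $2a-1$, so $I-A^2\succeq2a(I-A)$. Therefore $\tilde E[A]$ has an eigenvector $\chi\perp\mathbf 1$ with eigenvalue $1-\gamma$, where $0\le\gamma\le1/(2aH(q))$. Normalize it so that $\max_i|\chi_i|=\chi_{i_0}=1$, and set
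$$f_i(x)=|x|/16-\chi_ix/2 .$$
Then $X^*=\{0\}$, and the assumptions hold with $\ell=N\varphi/(16\mu)$ in the original units.

Let $T=\lceil aH(q)/2\rceil$, $k\ge T$, and $W=\sum_{j=0}^{T-1}(\Phi_j\chi)_{i_0}\le T$. Draw the $T-1$ matrices involved independently from $\tilde P$. Then
$$\tilde E[T-W]=\sum_{j=0}^{T-1}\big(1-(1-\gamma)^j\big)\le\frac{\gamma T(T-1)}2\le\frac T8 .$$
So the event $F=\{W\ge T/2\}$ has $\tilde P(F)\ge3/4$. The data processing inequality for relative entropy gives
$$\tilde P(F)\log\frac1{\Pr(F)}\le(T-1)\psi(q)+\log2\le\frac q2+\log2 .$$
Hence $\Pr(F)\ge e^{-q}/3$.

On $F\cap\{D(k-T)<T/16\}$, equation (15) gives $x_{i_0}(k)\ge-T/16+T/4-T/16>T/16$. The two events are independent. Thus $\pi_k=\Pr(D(k)\ge T/16)$ satisfies $\pi_k\ge(1-\pi_{k-T})e^{-q}/3$, which implies $\limsup_k\pi_k\ge e^{-q}/4$. ∎

Let $P^+(\rho)$ and $P^-(\rho)$ be the upper and lower limits of $\Pr(D(k)\ge\rho)$ as $k\to\infty$.

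**Theorem 4.2:** Let Assumptions 2.1–2.3 hold with $X^*=\{x^*\}$. Fix the costs and the distribution of $A$. The following hold for any initial estimates and any choice of subgradients.

(a) For each fixed $\alpha>0$,
$$\lim_{\rho\to\infty}\frac\alpha\rho\log P^\pm(\rho)=-\frac1{\Lambda_\infty}.$$

(b) If $\alpha\to0$, $\rho\to0$ and $\rho/\sqrt\alpha\to\infty$, then
$$\frac\alpha\rho\log P^\pm(\rho)\to-\frac1{\Lambda_0}.$$

(c) For each fixed $\alpha>0$, almost surely,
$$\limsup_{k\to\infty}\frac{D(k)}{\log k}=\alpha\Lambda_\infty .$$

*Proof:* Translate so that $x^*=0$. Write $h_i,v,\Lambda$ with index $\infty$ in (a) and (c), and with index $0$ in (b). The scaled threshold $\hat\rho=\rho/(\alpha\varphi)$ tends to infinity. In (b), also $\hat\rho\sqrt\alpha\to\infty$.

*Upper bounds.* Fix $\theta_1>0$ with $\theta_1\Lambda<1$, and fix $\eta>0$ and $\nu\ge2$. Lemma 3.3(i), applied with $\theta_1$, supplies the hypothesis of Lemma 3.2. Taking $\sigma=\tau$ and equality in (9), we obtain
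$$\limsup_kE\,e^{\theta_1r(k)}\le B:=\frac2c\,e^{\theta_1(R+2)}.$$
In (a) and (c), $B$ is a constant. In (b), $\tau$ does not depend on $\alpha$, so $\log B=O(\alpha^{-1/2})=o(\hat\rho)$.

Let $\theta=\theta_1/(1+\eta)$ and $V_k=E\,e^{\theta|\mathbf x(k)|_\nu}$. Apply Lemma 3.3(ii) with $\theta$ at the states it covers, and use $|\mathbf x^+|_\nu\le|\mathbf x|_\nu+1$ at the others. This gives
$$V_{k+1}\le e^{-\theta\varepsilon}V_k+e^\theta\big(e^{\theta K}+E\,e^{\theta_1r(k)}\big).$$
Hence $\limsup_kV_k\le C'B$, where $C'$ does not depend on $\alpha$ in (b). Since $D(k)\le N^{1/\nu}|\mathbf x(k)|_\nu$,
$$\Pr(D(k)\ge y)\le V_k\exp(-\theta N^{-1/\nu}y). \tag{19}$$
The coefficient $\theta N^{-1/\nu}$ can be made to exceed any number below $1/\Lambda$. This proves the upper bounds in (a) and (b).

For fixed $\alpha$, each $V_k$ is finite, so $\sup_kV_k<\infty$. Inequality (19) and the Borel–Cantelli lemma then give the upper bound in (c). If $\Lambda=0$, the proof is complete.

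*Lower bounds in (a) and (b).* Suppose $\Lambda>0$. Choose a cut $S$ and a unit vector $\xi$ attaining the maxima in (4), and write $v=v(S)$. In the original units, every $d\in\partial f_i(x)$ satisfies
$$\xi'd\le\frac{f_i(x+t\xi)-f_i(x)}t\le\frac{f_i(t\xi)-f_i(0)}t+\frac{2\varphi\|x\|}t\qquad(t>0).$$
Thus $\xi'd\le h_i^\infty(\xi)$ everywhere, and $\xi'd\le h_i^0(\xi)+o(1)$ as $x\to0$.

When $S$ is isolated, the consensus step preserves the average $\bar x_S$ of the estimates in $S$. In scaled units, $\xi'\bar x_S$ therefore increases during such a step by at least $v$ in case (a). In case (b) it increases by at least $v-o(1)$, provided all estimates are within $O(\rho)$ of zero in the original units.

Fix $\eta>0$ and let $T=\lceil(1+2\eta)\hat\rho/v\rceil$. By the upper bound at the threshold $\eta\rho$, far enough along either limit we have $\Pr(D(k-T)\le\eta\hat\rho)\ge1/2$ for all large $k$. Independently, $S$ is isolated during the next $T$ steps with probability $e^{-\kappa(S)T}$.

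Suppose both events occur. The scaled distance $D$ grows by at most one per step, so it remains $O(\hat\rho)$, as required in case (b). Consequently
$$D(k)\ge\xi'\bar x_S(k)\ge-\eta\hat\rho+T(v-o(1))\ge\hat\rho .$$
Thus $P^-(\rho)\ge\frac12e^{-\kappa(S)T}$. Taking logarithms, passing to the limit and letting $\eta\downarrow0$ proves (a) and (b).

*Lower bound in (c).* Fix $\eta\in(0,1)$. For large $l$, place in $[2^l,2^{l+1})$ a total of $\lfloor2^l/T_l\rfloor$ disjoint blocks of consecutive times, each of length
$$T_l=\big\lfloor(1-\eta)\,l\log2/\kappa(S)\big\rfloor .$$
Call a block *good* if $D\le\eta l$ at its first time. By (19), the probability that a given block is not good is exponentially small in $l$, uniformly over the blocks. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, at least half of the blocks are good for all large $l$.

Given the past, $S$ is isolated throughout a block with probability at least $2^{-(1-\eta)l}$. The sum of these conditional probabilities over the good blocks diverges almost surely. By Lévy's extension of the Borel–Cantelli lemma [12, Section 12.15], adapted events occur infinitely often almost surely on the set where their conditional probabilities have infinite sum. So $S$ is isolated throughout infinitely many good blocks.

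At the end of such a block, $D(k)\ge vT_l-\eta l$ and $\log k\le(l+1)\log2$. Hence the upper limit in (c), in scaled units, is at least $(1-\eta)\Lambda-\eta/\log2$. Let $\eta\downarrow0$ along a sequence. ∎

### A. Discussion of the results

*Comparison with the mean-square bound.* For small $\alpha$, the limiting bound in [3, Corollary 4.2] has order
$$\frac{\alpha\varphi^2N^{3/2}}\mu\cdot\frac m{1-\eta_m},$$
where $\eta_m$ is the expected spectral norm of $\Phi_m-J$. Corollary 4.1(a) gives order $\alpha\varphi^2N/(\mu g)$ for $E\,D(k)^2$.

Jensen's inequality gives $1-\eta_m\le m(1-\lambda_2(E[A]))$, and $g\ge2a(1-\lambda_2(E[A]))$. Hence $1/g\le m/(2a(1-\eta_m))$. When $a$ is bounded below, we gain a factor of order at least $\sqrt N$. A dependence on $1/g$ in expectation is familiar from [5]–[7]. Our contribution is that, in (17), this term does not depend on the confidence level and the remaining term is governed by cuts.

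*Optimality of $\kappa$.* Suppose $\kappa<\infty$, and take a minimizing cut with $|S|\le N/2$. For $\eta\in(0,1)$, let $f_i(x)=-(1-\eta)\varphi x$ for $i\in S$, and let $f_i(x)=\varphi|x|$ otherwise. The assumptions hold, $X^*=\{0\}$, and $\Lambda_\infty\ge(1-\eta)\varphi/\kappa$. By Theorem 4.2(a), for each $\kappa'>\kappa$ there is an instance for which (17) fails at every stepsize.

*Intermediate confidence levels.* Let $q\ge1$, $b=1/16$ and $\lambda H(q)\ge1$. Apply Theorem 4.1 with $\sigma=\tau=q$, $\varepsilon=1$ and $\delta=e^{-q}/8$. For large $k$, it gives the radius $O(\alpha\varphi H(q)\log N)$. By Proposition 4.1, this is optimal in the stated range up to a factor $O(a^{-1}\log N)$, for every graph distribution.

*The scale $\sqrt\alpha$.* Theorem 4.2(b) can fail when $\rho$ is of order $\sqrt\alpha$. Let every agent have the cost $\max\{|y_1|,\phi(y_2)\}$ on $\mathbb R^2$, where $\phi(y)=y^2$ for $|y|\le1/2$ and $\phi(y)=|y|-1/4$ otherwise. Then $\Lambda_0=0$. However, for $\alpha\le1$, estimates started at $(\alpha/2,\sqrt\alpha/2)$ alternate forever between the points $(\pm\alpha/2,\sqrt\alpha/2)$.

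*Protocol design.* The exponents in Theorem 4.2 do not depend on the values of the positive weights. For $t>0$, the requirement $\Lambda_\bullet\le t$ is the following system of linear inequalities in the probabilities:
$$\sum_{j:\ S\text{ is isolated in }G_j}p_j\le e^{-v_\bullet(S)/t}\qquad\text{for every cut }S.$$
Example 4.1 of [3] uses two disconnected graphs with connected union, chosen with probabilities $p$ and $1-p$. There $\kappa=-\log\max\{p,1-p\}$. The worst-case tail exponent is therefore best at $p=1/2$, whereas the criterion based on $\eta_m$ in [3] selects $p=0.582$.

**Example 4.1:** On a ring of $N\ge3$ agents, let each link be present independently with probability $1/2$ and carry weight $1/4$. Then $\kappa=\log4$, while $g\le2(1-\lambda_2(E[A]))\le\pi^2/N^2$.

Here $I-A^2\succeq I-A$, and $-\log\frac{1+e^{-y}}2\ge\frac14\min\{1,y\}$ for $y\ge0$. Also, $\sum_i(u_{i+1}-u_i)^2\ge4\sin^2(\pi/N)\ge16/N^2$ on $\mathcal U$. Independence of the links gives
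$$\psi(t)\ge\min_{u\in\mathcal U}\frac14\sum_i\min\Big\{1,\frac t4(u_{i+1}-u_i)^2\Big\}\ge\frac14\min\Big\{1,\frac{4t}{N^2}\Big\}.$$
Take $\sigma=\tau=N^2/4$ and $\varepsilon=1$ in Theorem 4.1, and use (18). For every $\alpha$ and $k$, with probability at least $1-\delta$,
$$D(k)\le2\alpha\varphi\,w(k)+C\Big[\varphi\sqrt{\frac{\alpha N^3}\mu}+\alpha\varphi N^2\Big(\frac1b+\log N\Big)+\alpha\varphi\log\frac1\delta\Big],$$
where $C$ is universal. The coefficient of $\log(1/\delta)$ is smaller than $\alpha\varphi/g$ by a factor of order $N^2$.

## V. CONCLUSIONS

For Lipschitz costs with local quadratic growth and i.i.d. symmetric weights, we replaced the mean-square guarantee of [3] by a guarantee at every confidence level. At small stepsizes and large times, the spectral gap bounds the typical error, and the minimum cut gives the optimal coefficient of the confidence logarithm. For a unique minimizer, formula (4) gives the exact tail exponent in two regimes and the almost sure size of the largest excursions.

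We do not claim that the coefficient of $\sqrt\alpha$ in (17) is optimal for every graph distribution. We have also not determined the exact exponent at a fixed threshold as $\alpha\to0$, or when there are several minimizers.

## REFERENCES

[1] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automatic Control*, vol. 54, 2009.

[2] I. Lobel and A. Ozdaglar, "Distributed subgradient methods for convex optimization over random networks," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[3] I. Matei and J. S. Baras, "Performance evaluation of multi-agent distributed collaborative optimization under random communication topologies," *Proc. MTNS*, 2010.

[4] I. Matei and J. S. Baras, "Performance evaluation of the consensus-based distributed subgradient method under random communication topologies," *IEEE J. Selected Topics in Signal Processing*, vol. 5, pp. 754–771, 2011.

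[5] J. C. Duchi, A. Agarwal and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Automatic Control*, vol. 57, 2012. arXiv:1005.2012.

[6] A. Nedić, A. Olshevsky and M. G. Rabbat, "Network topology and communication-computation tradeoffs in decentralized optimization," *Proc. IEEE*, vol. 106, 2018.

[7] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *Proc. ICML*, 2020.

[8] A. Armacki and A. H. Sayed, "High-probability convergence guarantees of decentralized SGD," arXiv:2510.06141.

[9] D. Bajović, J. Xavier, J. M. F. Moura and B. Sinopoli, "Consensus and products of random stochastic matrices: Exact rate for convergence in probability," *IEEE Trans. Signal Processing*, vol. 61, 2013. arXiv:1202.6389.

[10] D. Bajović, "Inaccuracy rates for distributed inference over random networks with applications to social learning," arXiv:2208.05236.

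[11] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, 1982.

[12] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.
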